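# The optimal convergence rate of Jacobian-free methods with bounded numbers and no small divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traub–Steffensen-type methods rely on divided differences whose denominators tend to zero. We determine what a Jacobian-free method can achieve without such denominators. Consider methods in exact real arithmetic that use $s$ evaluations of a system of fixed size and $n$ instructions in all. Every number must have modulus at most $K$, and every divisor modulus at least $1/K$. Let $K$ be large and $n\ge s\ge C\log(n\log K)$. On a small ball of analytic systems around a given one with a simple zero, the least worst-case error is $K^{-\Theta(s^2n)}$. On a small $C^r$ ball with the same centre, $r\ge2$, it is $K^{-\Theta(sn)}$. For fixed $K$, therefore, $N$ correct bits cost $\Theta(N^{1/3})$ and $\Theta(N^{1/2})$ instructions, respectively. The lower bounds allow arbitrary binary branching, and the upper bounds use no division. If the centre is not affine, and $r\ge3$ in the second case, the rates are attained by evaluations and constant linear combinations alone.

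**Keywords:** nonlinear systems, derivative-free methods, divided differences, lower bounds, computational efficiency.

## 1 Introduction

To solve a system $G(t)=0$, with $G=(g_1,\dots,g_m)^T$, without derivatives, one usually replaces the Jacobian in Newton's method by a divided difference matrix [11]. Forming and inverting this matrix is expensive, so multi-step schemes reuse it. Sharma, Singh and Kumar [10] proposed the scheme

$$
\begin{aligned}
w&=t-A^{-1}G(t),\qquad y=w-A^{-1}G(w),\qquad z=w+A^{-1}G(w),\\
t^{+}&=w-A^{-1}\big(-3G(w)+3G(y)+2G(z)\big),
\end{aligned}\tag{1.1}
$$

where $A=[t+\beta G(t),\,t-\beta G(t);G]$. It has order five for a single equation. Each iteration uses one divided difference and one inverse, and otherwise only combines residuals with constant coefficients.

How much further can this economy go? The inverse is known to be dispensable. Ulm [12] updates an approximate inverse by matrix products, and Amat et al. [1] combine this idea with Steffensen's method. The divided difference remains, however. In (1.1) it requires division by the numbers $2\beta g_j(t)$, which tend to zero. If $A$ is frozen for the whole computation these divisions disappear, but convergence is in general only linear.

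Here we find the best possible rate of Jacobian-free methods that use neither small divisors nor large numbers. For a fixed range of numbers and a small ball of analytic systems, **the number of correct digits can grow like the cube of the number of instructions, and no faster**. For $C^r$ systems, $r\ge2$, the cube is replaced by the square. Superlinear convergence therefore survives, but an order above one at bounded cost per iteration does not. Near a non-affine analytic system, the design principle of (1.1), constant combinations of residuals, already attains the cubic law if matrix coefficients and constant shifts are allowed.

The closest earlier lower bounds are of two kinds. Brent, Winograd and Wolfe [5] bound the order in terms of the number of evaluations. So do the recent proofs of the Kung–Traub conjecture by Colbrook [8] and of the Cordero–Torregrosa conjecture by Castro Marín [7]. These results leave the arithmetic unrestricted and permit exponentially many digits. Arjevani and Shamir [2] show, by polynomial approximation on affine systems, that methods with predetermined coefficients converge at best linearly in the worst case. Their argument does not apply when products of computed numbers are allowed, or when the class contains no affine system. We know of no earlier determination of the intermediate rates found here.

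Our constructions combine known devices: Ulm's iteration, the freezing of an approximate Jacobian [3, 11], and gradually increasing precision [4]. Multiplication by second differences of a nonlinear function is familiar from neural networks [9]. The main new argument is the matching lower bound.

Section 2 defines the model and develops the methods. Section 3 proves the lower bounds. Section 4 draws the consequences for computational efficiency, and Section 5 concludes.

## 2 Development of method

Let $\|\cdot\|$ be the maximum norm and $D=[-1,1]^m$. Let $G_0$ be holomorphic near the polydisc $\|t\|\le2$ and real at real points, with
$$G_0(0)=0,\qquad G_0'(0)=I.$$
Any analytic system with a simple zero takes this form after a shift, a scaling and multiplication by a constant matrix. Fix $0<c_0\le\frac14$ such that $\|I-G_0'(t)\|\le\frac14$ for complex $t$ with $\|t\|\le c_0$. We consider two classes.

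- $\mathcal A$ consists of the maps $G$ that are real on $D$, continuous on the closed unit polydisc and holomorphic inside it, with $\|G-G_0\|\le\eta$ there.
- $\mathcal C^r$, for an integer $r\ge2$, consists of the real maps with $\|G-G_0\|_{C^r(D)}\le\eta$.

The radius $\eta>0$ is fixed and sufficiently small in terms of $G_0$ and $r$. Each $G$ then has exactly one zero $t^*$ with $\|t^*\|\le c_0$, and $t^*$ and $G'(t^*)-I$ are $O(\eta)$.

**Definition 1.** A *method* is a finite program on real numbers. An instruction is one of the following:

- the introduction of a constant;
- one of the operations $+,-,\times,\div$ on earlier numbers;
- the evaluation of $G$ at a point of $D$ whose coordinates are earlier numbers;
- a branch on an arbitrary yes/no question.

The output is a vector of $m$ computed numbers. The program may depend on the class, but not on $G$. It is *$K$-bounded* if, for every $G$ in the class, all numbers have modulus at most $K$ and all divisors have modulus at least $1/K$. Its *error* is the supremum over the class of the distance from the output to $t^*$.

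The positive constants $c,C$ and those in the $O$-notation depend only on $G_0$ and $r$. Throughout, $K\ge K_0$, where $K_0$ is sufficiently large in terms of $G_0$, $r$ and $\eta$.

We first approximate derivatives without division.

**Lemma 1.** *Let $\nu\in\{1,2\}$, and let $a\ge q\ge1$ be integers. Let $\gamma$ be a real function of one variable satisfying one of the following conditions, with fixed $M$ and $\varrho$:*

*(i) $\gamma$ extends holomorphically to the disc of radius $\varrho$ about $x$, with modulus at most $M$;*

*(ii) $q=1$, and $\gamma$ has $C^{\nu+1}$ norm at most $M$ on $(x-\varrho,x+\varrho)$.*

*For $K$ large in terms of $M$ and $\varrho$, the number $\gamma^{(\nu)}(x)$ can be computed within $K^{-2qa}$ from $O(q)$ values of $\gamma$. This takes $O(a)$ additions and products by constants, and all numbers have modulus at most $K$.*

*Proof.* Put $d=2q$ and $h=K^{-3a}/d$. Let $L_i$ be the Lagrange polynomials for the nodes $0,\dots,d$, and let $w_i=L_i^{(\nu)}(0)$. On the unit circle $|L_i|\le(d+1)\binom di$, so $\sum|w_i|\le W:=(d+1)2^{d+1}$. The formula
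$$h^{-\nu}\sum_{i=0}^d w_i\,\gamma(x+ih)$$
is exact for polynomials of degree at most $d$.

In case (i), subtract the Taylor polynomial of degree $d$. The error is at most
$$2MWh^{-2}(dh/\varrho)^{d+1}\le C_1^qK^{-3qa},$$
where $C_1$ depends on $M$ and $\varrho$. In case (ii), subtracting the Taylor polynomial of degree $\nu$ gives the bound $C_1K^{-3a}$. Both bounds are at most $K^{-2qa}$ for $K\ge C_1$.

First compute $\sum(w_i/W)\gamma(x+ih)$, whose partial sums have modulus at most $M$. The remaining factor $Wh^{-\nu}$ lies in $[1,K^{7a}]$. Apply it as $7a$ products by its $(7a)$-th root. The moduli increase to that of the final result, which is bounded in terms of $M$ and $\varrho$. ∎

Next consider Ulm's iteration for a map $H$ with a zero $t^*$:
$$
t^{(k+1)}=t^{(k)}-Y_kH(t^{(k)}),\qquad Y_{k+1}=2Y_k-Y_kH'(t^{(k+1)})Y_k,\tag{2.1}
$$
with $t^{(0)}=0$ and $Y_0=I$. Put
$$\sigma_k=\max\{\|t^{(k)}-t^*\|,\ \|I-Y_kH'(t^*)\|\}.$$
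Given $a\ge q\ge1$, let $L$ be the largest integer with $2^L\le qa\log_2K$. For $0\le k<L$ define
$$
q_k=\lceil2^{(k+1-L)/2}q\rceil,\qquad a_k=\lceil2^{(k+1-L)/2}a\rceil,\qquad\theta_k=K^{-2q_ka_k}.
$$
Then $q_k\le a_k$, and
$$\sum_kq_k\le4q+L,\qquad\sum_ka_k\le4a+L.\tag{2.2}$$

**Lemma 2.** *Let $H$ be $C^2$ on a fixed ball about the origin, with $H'$ and $H''$ bounded by $M$. Let $\sigma_0$ be small and $K$ large, in terms of $M$ and the ball. Suppose that step $k$ of (2.1) is carried out with errors at most $M\theta_k$. Then the iterates remain bounded, and $\sigma_L\le K^{-qa/2}$.*

*Proof.* While $\sigma_0,\sigma_k\le\frac12$, we have $\|Y_k\|\le3$. With $B=H'(t^*)$,
$$
\begin{aligned}
t^{(k+1)}-t^*&=(I-Y_kB)(t^{(k)}-t^*)+O(\sigma_k^2+\theta_k),\\
I-Y_{k+1}B&=(I-Y_kB)^2+Y_k\big(H'(t^{(k+1)})-B\big)Y_kB+O(\theta_k).
\end{aligned}
$$
Thus $\sigma_{k+1}\le C_2(\sigma_k^2+\theta_k)$. Take $C_2\ge1$ so large that $1/C_2$ is less than the radius of the ball, and put $\varepsilon_k=2^{-2^k}/(2C_2)$.

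Since $q_ka_k\log_2K\ge2^{k+1}$, we have $\theta_k\le K^{-1}2^{-2^{k+1}}\le\varepsilon_k^2$ for $K\ge4C_2^2$. If $\sigma_0\le\varepsilon_0$, induction gives $\sigma_k\le\varepsilon_k$. Finally, $2^L>\frac12qa\log_2K$. ∎

**Theorem 1.** *Let $n\ge s\ge C\log(n\log K)$. There is a $K$-bounded method without divisions or branches, using at most $s$ evaluations and $n$ instructions, whose error is at most*
$$K^{-cs^2n}\ \text{ on }\mathcal A,\qquad\text{or}\qquad K^{-csn}\ \text{ on }\mathcal C^r.$$

*Proof.* For a large constant $C_3$, put $\ell=\lfloor s/C_3\rfloor$ and $a=\lfloor n/C_3\rfloor$. Take $q=\ell$ on $\mathcal A$ and $q=1$ on $\mathcal C^r$. Write $\varepsilon=K^{-qa/2}$.

In the first phase, run (2.1) with $H=G$. At step $k$, compute the entries of $G'$ by Lemma 1 with parameters $(q_k,a_k)$. Lemma 2 yields $t$ and $Y$ with
$$\|t-t^*\|\le\varepsilon,\qquad\|I-YG'(t^*)\|\le\varepsilon.$$

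In the second phase, freeze $Y$ and perform $\ell$ steps
$$t\leftarrow t-YG(t).\tag{2.3}$$
Each step multiplies $\|t-t^*\|$ by at most $C\varepsilon\le K^{-qa/4}$. The final error is therefore at most $K^{-qa\ell/4}$.

By (2.2), the method uses $O(\ell+L)$ evaluations and $O(a+L)$ instructions. Also $L\le2\log_2(n\log_2K)$. Both budgets are met if $C_3$, and then the constant in the hypothesis, are large enough. ∎

### 2.1 Method with constant coefficients

Call a method *linear* if it has no divisions or branches and every product has a constant factor. Each of its evaluation points is a constant vector plus a combination of earlier residuals with constant matrix coefficients. Scheme (1.1) with a prescribed matrix $A$ and starting point is of this kind.

**Theorem 2.** *Suppose that $G_0$ is not affine. Then the bounds of Theorem 1 are attained by linear methods on $\mathcal A$, and on $\mathcal C^r$ for $r\ge3$.*

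*Proof.* Choose a component $i$, real vectors $p,v$ of norm at most $\frac14$, and a constant $\kappa$ such that
$$\gamma(x)=\kappa g_i(p+xv)$$
has $\gamma''(0)=1$ when $G=G_0$. For any $G$ in the class, $\alpha:=\gamma''(0)=1+O(\eta)$.

Define $x*y=\alpha xy$. Then
$$
x*y=\frac14\,\frac{d^2}{d\tau^2}\Big[\gamma(\tau(x+y))-\gamma(\tau(x-y))\Big]_{\tau=0}.
$$
For bounded $x$ and $y$, Lemma 1 approximates this derivative by a linear computation, because the sampled values of $\tau$ are constants.

To remove the factor $\alpha$, iterate
$$b\leftarrow2b-(b*b)*1=2b-\alpha^2b^2$$
from $b=1$. This is the $Y$-iteration in (2.1) for $H(x)=\alpha^2x$. Lemmas 1 and 2, with $4a$ in place of $a$, give $|1-\alpha^2b|\le K^{-2qa}$. Hence $(b*x)*y$, computed with parameters $(q_k,a_k)$, equals $xy+O(\theta_k)$. The first phase of Theorem 1 can now be performed linearly, at the same order of cost.

The second phase needs cheaper products. For each entry $y=O(\eta+\varepsilon)$ of $Y-I$, consider
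$$H(x)=\gamma'(x)-\gamma'(0)-y.$$
We have $H'(0)=1+O(\eta)$, and $H''$ is bounded. So $H$ has a zero of size $O(\eta+\varepsilon)$, and Lemma 2 applies. Using Lemma 1 for $H$ and $H'$, and the products just described, we compute $\xi$ with
$$\gamma'(\xi)-\gamma'(0)=y+O(\varepsilon).$$
For every $x=O(\varepsilon)$, Taylor's formula then gives
$$\gamma(\xi+x)-\gamma(\xi)-\gamma(x)+\gamma(0)=yx+O(\varepsilon|x|).$$

Use these four values of $\gamma$ for each product in $(Y-I)G(t)$. A step (2.3) then takes $O(1)$ instructions, and it still multiplies the error by $O(\varepsilon)$. The cost and error estimates of Theorem 1 follow with other constants. ∎

## 3 Lower bounds

**Theorem 3.** *Let $n\ge s\ge1$ and $K\ge K_0$. Every $K$-bounded method that always uses at most $s$ evaluations and $n$ instructions has error*
$$E\ge K^{-545\,s^2n}\ \text{ on }\mathcal A,\qquad E\ge K^{-135\,rsn}\ \text{ on }\mathcal C^r.$$

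The idea is to change the slope of $G_0$ by $\lambda$ very near its zero. To first order, the output is then a polynomial of degree $s$ in $\lambda$, whereas the zero is a rational function of $\lambda$. In $\mathcal C^r$, a cut-off function realizes this change. In $\mathcal A$, the cut-off must be imitated to high order at every evaluation point. A direct imitation is too large, and we avoid the loss by extrapolating in an auxiliary parameter.

Put $\rho=K^{-5n}$, and let $e_1$ be the first unit vector. Let $\Pi$ be the set of paths through the program that are followed by some $G$ in the class with $\sup_D\|G-G_0\|\le\rho$. Then $|\Pi|\le2^n$.

For $\pi\in\Pi$, the *reference run* executes the instructions of $\pi$ on $G_0$, ignoring the tests. Denote its evaluation points by $x^{(i)}$, $i\ge1$, and their first coordinates by $u_i$. Put $u_0=0$; this index will represent the zero.

**Lemma 3.** *The reference run is well defined, and $\|x^{(i)}\|\le\frac54$. Execute $\pi$ over $\mathbb C$ with the $i$-th evaluation replaced by $G_0(x)+R_i(x)$, where*
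$$\|R_i(x)\|\le\rho+\|x-x^{(i)}\|\qquad\text{for }\|x-x^{(i)}\|\le\tfrac14.$$
*This run is also well defined, and its numbers differ from the reference numbers by at most $\frac14$.*

*Proof.* Suppose one run has numbers of modulus at most $2K$, divisors of modulus at least $1/(2K)$, and evaluation points of norm at most $\frac54$. Suppose a second run has so far differed from it by at most $\Delta$, where $\rho\le\Delta\le1/(4K)$.

A sum or difference then changes by at most $2\Delta$, a product by $5K\Delta$, and a quotient by $4K(1+2K)\Delta$. An evaluation of $G_0$, with an added term of norm at most $\rho+\Delta$, changes by $O(\Delta)$. All these bounds are at most $K^3\Delta$. The difference thus never exceeds $K^{3n}\rho\le1/(4K)$.

Apply this first to an actual run along $\pi$ and the reference run. Then apply it to the reference run and the modified run. ∎

There is a corresponding fact for zeros. Let $R_0$ be holomorphic and $\frac12$-Lipschitz on $\|t\|\le c_0$, with $\|R_0(0)\|\le\rho$. Then $t\mapsto t-G_0(t)-R_0(t)$ is a contraction of that polydisc into itself, so $G_0+R_0$ has exactly one zero there. Both this zero and the modified run depend holomorphically on holomorphic parameters.

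All reference runs together have at most $s2^n$ evaluation points, and $2s2^n\rho^5<\rho^3/2$. We can therefore choose $\delta\in[\rho^3/2,\rho^3]$ such that
$$\big||u_i|-\delta\big|\ge\rho^5\qquad\text{for every path in $\Pi$ and every }i\ge0.\tag{3.1}$$
Set $\chi_i=1$ if $|u_i|<\delta$, and $\chi_i=0$ otherwise. In particular, $\chi_0=1$.

For $|\lambda|\le\frac12$, the *localized run* along $\pi$ is the modified run with
$$R_i(x)=\chi_i\lambda(x_1+\delta)e_1.$$
Let $F(\lambda)$ be the first coordinate of its output minus the first coordinate of the zero of $G_0+R_0$. Then $F$ is holomorphic, and $|F-F(0)|\le1$.

**Lemma 4.** *The coefficient of $\lambda^{s+1}$ in $F$ has modulus at least $\rho^4$.*

*Proof.* Introduce a parameter $z$ with $|z|\le\rho/\delta$, and use
$$R_i(x)=\chi_i\lambda\big(x_1-u_i+z(u_i+\delta)\big)e_1.$$
Lemma 3 and the fact about zeros still apply. They give a holomorphic function $F(\lambda,z)$ with $F(\lambda,1)=F(\lambda)$. At $z=0$ the run is the reference run and the zero is the origin, so $F(\lambda,0)=F(0)$. Cauchy's estimate in $z$ gives
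$$|F(\lambda)-F(0)-\partial_zF(\lambda,0)|\le2(\delta/\rho)^2.\tag{3.2}$$

Differentiate the run with respect to $z$ at $z=0$. Arithmetic instructions combine earlier derivatives linearly, with coefficients independent of $\lambda$. The $i$-th evaluation sends the derivative $\dot x$ of its argument to
$$G_0'(x^{(i)})\dot x+\chi_i\lambda(\dot x_1+u_i+\delta)e_1.$$
The derivative of the output is therefore a polynomial in $\lambda$ of degree at most $s$.

The first coordinate of the zero has derivative $-\delta\lambda/(1+\lambda)$. Hence the coefficient of $\lambda^{s+1}$ in $\partial_zF(\lambda,0)$ is $\pm\delta$. By (3.2), the corresponding coefficient of $F$ differs from it by at most $2^{s+2}(\delta/\rho)^2\le\delta/2$. Finally, $\delta/2\ge\rho^4$. ∎

Let $X$ be the space of real polynomials of degree at most $4s^2$, with the norm $\|\psi\|=\max\{|\psi(u)|:u\in\mathbb C,\ |u|\le2\}$. Execute $\pi$ on $G_0+\psi(t_1)e_1$. Let $f(\psi)$ be the first coordinate of the output minus that of the zero.

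By Lemma 3, $f$ is holomorphic for complex $\psi$ with $\|\psi\|\le\rho$, and $|f-f(0)|\le1$ there. Its homogeneous Taylor terms therefore satisfy
$$|f_j(\psi)|\le(\|\psi\|/\rho)^j,\qquad j\ge1.\tag{3.3}$$

**Lemma 5.** *There is $\psi\in X$ with $\|\psi\|=1$ and $|f_{s+1}(\psi)|\ge\rho^{48s^2}$.*

*Proof.* Let $\omega(u)=\prod_{i\ge0}(u-u_i)$, which has degree at most $s+1$. Define
$$P(u)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\delta}\frac{\omega(\zeta)-\omega(u)}{(\zeta-u)\,\omega(\zeta)}\,d\zeta.$$
This is a real polynomial of degree at most $s$, and $P(u_i)=\chi_i$. By (3.1),
$$\|P\|\le\delta(s+1)4^s\rho^{-5(s+1)}\le\rho^{-10s}.$$
The polynomial $Q=P(1-P)$ vanishes at every $u_i$. For real $\tau$, define
$$
\varphi_\tau(u)=(u+\delta)\left[\frac12+\Big(P(u)-\frac12\Big)\sum_{l=0}^s\binom{2l}{l}\big(\tau Q(u)\big)^l\right]\in X.
$$
The bracket is a truncation of the standard binomial series for lifting an idempotent, with the parameter $\tau$ inserted. Let $\Phi(\tau)=f_{s+1}(\varphi_\tau)$, which is the coefficient of $\lambda^{s+1}$ in $f(\lambda\varphi_\tau)$.

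*The value at $\tau=1$.* Since $1-4Q=(2P-1)^2$, near $u_i$ we have
$$\sum_{l\ge0}\binom{2l}lQ^l=(1-4Q)^{-1/2}=\frac{2\chi_i-1}{2P-1}.$$
Consequently,
$$\varphi_1(u)=\chi_i(u+\delta)+O\big((u-u_i)^{s+1}\big)\qquad(u\to u_i).$$
As $\lambda\to0$, the evaluation points and the zero move by $O(\lambda)$. So the run and the zero for $\lambda\varphi_1$ agree with the localized ones modulo $\lambda^{s+2}$. Lemma 4 gives $|\Phi(1)|\ge\rho^4$.

*The degree in $\tau$.* Let $\mathcal S$ be the ring of formal power series in the two quantities $\lambda$ and $\lambda\tau$. We claim that every number in the run for $\lambda\varphi_\tau$ is its reference value plus an element of $\lambda\mathcal S$.

The arithmetic operations and $G_0$ preserve this form. If $x_1\in u_i+\lambda\mathcal S$, then $Q(x_1)\in\lambda\mathcal S$, because $Q(u_i)=0$. Hence $\tau Q(x_1)\in\mathcal S$, and $\lambda\varphi_\tau(x_1)\in\lambda\mathcal S$. The claim follows by induction.

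The zero has the same form. Indeed, the iteration
$$t\leftarrow t-G_0(t)-\lambda\varphi_\tau(t_1)e_1,$$
started at $0$, stays in $(\lambda\mathcal S)^m$ and gains one correct power of $\lambda$ per step.

In any element of $\lambda\mathcal S$, the coefficient of $\lambda^{s+1}$ has degree at most $s$ in $\tau$. Thus $\deg\Phi\le s$.

*Extrapolation.* Put $\tau_0=\rho^{21s}$. Chebyshev's growth bound gives
$$|\Phi(1)|\le(4/\tau_0)^s\max_{[-\tau_0,\tau_0]}|\Phi|.$$
So some real $\tau$ with $|\tau|\le\tau_0$ satisfies $|\Phi(\tau)|\ge\rho^{4+22s^2}$. For this $\tau$ we have $4\|\tau Q\|\le\frac12$, and hence
$$\|\varphi_\tau\|\le12\rho^{-10s}\le\rho^{-11s}.$$
Normalizing $\varphi_\tau$ proves the lemma, since $4+22s^2+11s(s+1)\le48s^2$. ∎

To pass from one Taylor term to the error of a branching method, we use two classical inequalities. The first is due to Brudnyi and Ganzburg [6]. If $B\subset\mathbb R^d$ is a convex body, $\Omega\subset B$ has positive measure, and $p$ is a real polynomial of degree at most $J$, then
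$$\sup_B|p|\le\big(4d|B|/|\Omega|\big)^J\sup_\Omega|p|.$$
The second is Bernstein's growth bound. A polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^J$ on the unit circle. Its coefficients therefore have modulus at most $3^J$.

**Lemma 6.** *Let $B$ be the closed ball of radius $R\le\rho/2$ about the origin in a real normed space of dimension $d\le5s^2$. For each $\pi\in\Pi$, let $f^\pi=\sum_jf^\pi_j$ be a real power series satisfying (3.3), with $|f^\pi_{s+1}|\ge\Gamma$ at some unit vector. Suppose that at each point of $B$ at least one $|f^\pi|$ is at most $E$. Then, for every integer $J\ge s+1$,*
$$E\ge\rho^J\Gamma R^{s+1}-2(R/\rho)^{J+1}.$$

*Proof.* The closed sets $\{|f^\pi|\le E\}$ cover $B$. One of them has measure at least $2^{-n}|B|$. Let $p$ be the Taylor polynomial of degree $J$ of the corresponding $f^\pi$. By (3.3), $|f^\pi-p|\le2(R/\rho)^{J+1}$ on $B$.

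Restrict $p$ to the diameter of $B$ in the direction of the given unit vector. The two inequalities yield
$$\Gamma R^{s+1}\le3^J\sup_B|p|\le(12d\,2^n)^J\big(E+2(R/\rho)^{J+1}\big).$$
Since $12d\,2^n\le1/\rho$, the result follows. ∎

*Proof of Theorem 3.* **The class $\mathcal A$.** Take $R=\rho^{2s+1}$. If $\psi\in X$ and $\|\psi\|\le R$, then $G_0+\psi(t_1)e_1$ belongs to $\mathcal A$ and follows a path in $\Pi$. For that path, $|f(\psi)|\le E$.

By Lemma 5, we may apply Lemma 6 with $\Gamma=\rho^{48s^2}$. Then $\Gamma R^{s+1}\ge\rho^{54s^2}$. Choosing $J=54s$ gives
$$E\ge\rho^{108s^2}-2\rho^{108s^2+2s}\ge\rho^{109s^2}=K^{-545s^2n}.$$

**The class $\mathcal C^r$.** Choose a smooth cut-off $b$ with values in $[0,1]$, equal to $1$ for $|u|\le\delta-\rho^5/2$ and to $0$ for $|u|\ge\delta+\rho^5/2$. It can be chosen with $C^r$ norm $O(\rho^{-5r})$. Put $R=\rho^{5r+1}$. For real $\lambda$ with $|\lambda|\le R$, the system
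$$G_\lambda(t)=G_0(t)+\lambda\,b(t_1)(t_1+\delta)e_1$$
belongs to $\mathcal C^r$ and follows a path in $\Pi$.

By Schwarz's lemma, the evaluation points and the zero of the localized run move from their reference positions by at most $|\lambda|/2\le\rho^5/2$. By (3.1), the cut-off equals $\chi_i$ at each of them. The actual run and zero of $G_\lambda$ therefore coincide with the localized ones, and $|F(\lambda)|\le E$ for this path.

Apply Lemma 6 to the functions $F$, with $d=1$ and, by Lemma 4, $\Gamma=\rho^4$. Here $\Gamma R^{s+1}\ge\rho^{13rs}$. Choosing $J=13rs$ gives
$$E\ge\rho^{26rs}-2\rho^{5r(13rs+1)}\ge\rho^{27rs}=K^{-135rsn}.\qquad∎$$

## 4 Computational efficiency

As in [10], let $\mu$ be the cost of one scalar function value in units of a product, so that an evaluation of $G$ costs $m\mu$. We take $\mu\ge1$ and charge one unit for every other instruction. Unlike [10], we charge for additions, since repeated doubling can replace a small divisor.

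**Corollary 1.** *Fix $K\ge K_0$ and $\mu\ge1$. For all sufficiently large $N$, the least worst-case cost of a $K$-bounded method with error at most $2^{-N}$ is*
$$
\Theta\Big(\big(\mu^2N/\log K\big)^{1/3}\Big)\ \text{ on }\mathcal A,\qquad
\Theta\Big(\big(\mu N/\log K\big)^{1/2}\Big)\ \text{ on }\mathcal C^r.
$$
*The implied constants do not depend on $\mu$, $K$ or $N$.*

*Proof.* A method of cost $T$ uses at most $T/\mu$ evaluations and $T$ instructions. By Theorem 3, $T\to\infty$ as $N\to\infty$, and $N$ is $O(\mu^{-2}T^3\log K)$ on $\mathcal A$ and $O(\mu^{-1}T^2\log K)$ on $\mathcal C^r$. For the converse, apply Theorem 1 with $n=\lceil\mu s\rceil$. Its hypothesis holds for all large $s$. ∎

An iteration of order greater than one, with bounded cost per step, gives $N$ bits in $O(\log N)$ instructions. By Corollary 1, no Jacobian-free iteration can do this uniformly on either class with a fixed $K$. The range of numbers that it needs can also be determined.

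**Corollary 2.** *Fix a sufficiently large constant $\Lambda$. Let $K_N$ be the infimum of those $K$ for which a $K$-bounded method reaches error $2^{-N}$ in at most $\Lambda\log N$ instructions. As $N\to\infty$,*
$$\log K_N=\Theta\big(N/\log^3N\big)\ \text{ on }\mathcal A,\qquad\log K_N=\Theta\big(N/\log^2N\big)\ \text{ on }\mathcal C^r,$$
*with constants that may depend on $\Lambda$.*

*Proof.* Take $s=n=\lfloor\Lambda\log N\rfloor$. Theorem 3, applied with $\max\{K,K_0\}$, gives the lower bounds. For $K$ of the stated size and large $N$, we have $n\log K\le N$. Theorem 1 therefore applies when $\Lambda$ is large, and gives the upper bounds. ∎

For comparison, suppose that a fifth-order step (1.1) for a single equation ends with an error of about $2^{-N}$. It then divides by a number of size about $2^{-N/5}$. On $\mathcal A$, the range $2^{\Theta(N)}$ can be reduced to $2^{\Theta(N/\log^3N)}$ while the cost remains $O(\log N)$, and no further.

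## 5 Conclusions

Inverse operators can be removed from Jacobian-free iteration, but removing small divisors and large numbers has a definite price. With a fixed range of numbers, $N$ bits cost $\Theta(N^{1/3})$ instructions on a small analytic ball and $\Theta(N^{1/2})$ on a small $C^r$ ball, $r\ge2$. Branching and division by numbers of moderate size do not improve these rates. Near a non-affine system, with $r\ge3$ in the smooth case, constant combinations of residuals already attain them.

The results concern worst-case error in exact arithmetic and fixed dimension. The constants have not been optimized, and no claim is made about performance in machine precision.
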